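# A Short Proof that Subsumption is Tractable for Determinate k–Local Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof of the theorem of Kietz and Lübbe on testing $D \vdash_\theta C$ when the Horn clause $D$ is determinate $k$–local with respect to $C$. We first tabulate the matches of each literal. This takes $|D|\cdot|C|$ unification attempts, which is within their bound. Two operations on tables then decide subsumption by comparing entries, and no table grows beyond $|C|^k$ rows. The running time is therefore polynomial for fixed $k$. The method needs no backtracking, no search for the locals and no maximal determinate subclause. We then show that the original bound cannot cover all of the work: it is false if constants can be compared only by unification, and as a bound on running time it would imply FPT = W[1]. We finally apply the tables to the reduction of determinate $k$–local clauses.

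## 1 INTRODUCTION

Systems for Inductive Logic Programming (ILP) learn Horn clauses from examples. They repeatedly ask whether a hypothesis covers an example and whether a literal is redundant. Both questions are commonly answered by θ–subsumption (Robinson, 1965; Plotkin, 1970).

**Definition 1** *Clauses are finite sets of signed literals. We write $D \vdash_\theta C$ iff $D\theta \subseteq C$ for some substitution $\theta$.*

This relation is NP–complete. Kietz and Lübbe (1994) obtained a tractable case by combining determinacy (Muggleton and Feng, 1990) with locality (Cohen, 1993). Their main result, Theorem 5, concerns a clause $D$ made of a determinate part $D_{DET}$ and $n$ $k$–locals, where the locals contain $\ell$ literals in all. It states that $D \vdash_\theta C$ can be decided with

$$O\big(|D|\cdot|D_{DET}|\cdot|C| \;+\; \ell^2 \;+\; n\cdot k^k\cdot|C|\big) \tag{1}$$

basic unification steps.[^1]

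The meaning of (1) depends on what is counted, and we treat three readings.

1. If one counts attempts to unify a literal with a literal, then (1) holds. In fact $|D|\cdot|C|$ attempts suffice (theorem 1). This count leaves out the comparisons of table entries, whose cost is given in corollary 2.
2. If every comparison of constants must itself be made by a counted unification, then (1) is false for deterministic algorithms, including the original one (theorem 3).
3. If one counts running time, then (1) is false unless FPT = W[1] (theorem 4). For literals of bounded size it becomes true when the last factor $|C|$ is replaced by $|C|^k$ (section 3.1).

[^1]: We count the head in $D_{DET}$, so the first term does not vanish when no body literal is determinate. The original algorithm needs this convention too, since it searches $C$ for each literal before it concludes that none is determinate.

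## 2 MAKING SUBSUMPTION A PROBLEM ABOUT TABLES

We regard the variables of $C$ as new constants, so that $C$ is ground. A *match* of a literal, or of a set of literals, is a substitution for exactly its variables that maps it into $C$. Thus $D \vdash_\theta C$ iff $D$ has a match.

**Definition 2** *A* table *consists of a set of variables, its* columns, *and a set of ground substitutions for these variables, its* rows. *A* solution *of a family of tables is a substitution that extends one row of every table.*

If each literal of $D$ is given the table of its matches, then $D \vdash_\theta C$ iff this family has a solution. We use two operations.

- **Fix.** Take a table with exactly one row $\sigma$ and remove it. In the other tables, delete the rows that disagree with $\sigma$, and then the columns on which $\sigma$ is defined.
- **Join.** Take two tables with a common column. Replace them by one table, whose rows are the unions $\rho\cup\rho'$ of a row from each that agree on the common columns.

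Neither operation changes whether a solution exists. For Fix, every old solution extends $\sigma$ and so solves the new family, and every new solution gives an old one when the deleted variables are set according to $\sigma$. Join leaves the solutions as they are.

## 3 KEEPING THE TABLES SMALL

The restrictions on $D$ are needed only to bound the size of the tables.

**Definition 3** *Let $k\ge 1$. A Horn clause $D$ is* determinate $k$–local *with respect to $C$ iff it can be arranged as*
$$D_0 \leftarrow D_1,\ldots,D_d,\ LOC_1,\ldots,LOC_n$$
*so that the following holds. Here $D_{DET}=\{D_0,\ldots,D_d\}$, and a variable is called* free *if it does not occur in $D_{DET}$.*

*(a) Each prefix $\{D_0,\ldots,D_i\}$, $0\le i\le d$, has at most one match.*

*(b) No free variable occurs in two different locals $LOC_j$.*

*(c) Each local has at most $k$ literals or at most $k$ free variables.*

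This includes all clauses admitted by definitions 5 and 6 of Kietz and Lübbe. We allow a prefix to have no match, and we do not require the locals to be minimal. Function symbols are permitted.

### 3.1 FIXING BEFORE JOINING IS POLYNOMIAL FOR FIXED k

**Theorem 1** *For Horn clauses $D$ and $C$, algorithm 1 decides $D \vdash_\theta C$ with at most $|D|\cdot|C|$ unification attempts, followed by at most $|D|$ table operations. If $D$ is determinate $k$–local with respect to $C$, then no table ever has more than $|C|^k$ rows.*

**Proof:**
Algorithm 1, listed below, builds the table of each literal, applies Fix as long as possible, and then applies Join as long as possible. Every operation lowers the number of tables by one and preserves solvability. An empty table admits no solution. If none appears, the final tables are nonempty and have disjoint columns, so any choice of one row from each is a solution. Hence the answer is correct.

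Until the joins begin, each table has at most $|C|$ rows. Let $\tau$ be the union of the rows fixed by then. If the table of a literal $L$ has been removed, then $L\tau\in C$. Otherwise it lists the matches of $L\tau$, and there are at least two of them.

No table of $D_{DET}$ is left at this point. For if $D_i$ were the first literal with a remaining table, then two of its rows, each combined with $\tau$, would give two matches of $\{D_0,\ldots,D_i\}$, contrary to (a).

So all remaining columns are free variables, and by (b) a join never combines different locals. Every table from now on therefore lists the matches of $S\tau$ for a subset $S$ of one local. By (c), at most $k$ literals of $S\tau$ together contain all its variables: take all the literals, or take one for each variable. A match is determined by the images of these literals in $C$, so there are at most $|C|^k$ matches. □

**Algorithm 1**

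```
Input: D and C.  Answer "no" as soon as any table is empty.

1. For each literal of D, build the table of its matches
   by trying to unify it with each literal of C.
2. While some table has exactly one row, Fix it.
3. While two tables have a common column, Join them.
4. Answer "yes".
```

Since $|D|\cdot|C|$ is at most the first term of (1), this proves the theorem of Kietz and Lübbe as a count of unification attempts. The algorithm is given neither $k$ nor the arrangement of definition 3. Polynomial time for fixed $k$ follows under any straightforward implementation. Standard data structures give the following bound on all of the work.

**Corollary 2** *Let $D$ be determinate $k$–local with respect to $C$, with $\ell$ literals in its locals, and let every literal of $D$ and $C$ have at most $s$ symbols. Then a unit–cost random access machine decides $D\vdash_\theta C$ in time*
$$O\big(s^2\,(|D|\cdot|C| + k\cdot\ell\cdot|C|^k)\big).$$

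**Proof:**
Number the at most $s|C|$ subterms of $C$ by radix sort, giving equal terms equal numbers, and use these numbers as table entries. This and step 1 take time $O(s^2|D||C|)$.

Keep a list of the one–row tables and, for each variable, a list of the tables containing it. In step 2 a table is then scanned only when it loses a column. This happens at most $s$ times per table, at a cost of $O(s|C|)$ each.

In step 3, go through the variables in turn, joining the tables on each list. There are at most $\ell$ joins. Their inputs and outputs have at most $sk$ columns and $|C|^k$ rows. Radix sorting on the common columns and merging thus performs each join in time $O(s^2k|C|^k)$. □

For literals of bounded size, two special forms are worth noting.

- A determinate clause has $\ell=0$ and is tested in time $O(|D|\cdot|C|)$. Theorem 2 of Kietz and Lübbe gives $O(|D|^2\cdot|C|)$.
- Suppose that tables with identical columns are joined first. Each such join costs $O(|C|)$, and by (c) at most $2^k$ tables per local remain. The time is then $O(|D|\cdot|C|+n\cdot k2^k\cdot|C|^k)$, which is within (1) with its last factor changed to $|C|^k$.

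The original proof has four ingredients: the verification of a determinate matching program by guessing and rearranging an order of the literals, a corollary that splits off the maximal determinate subclause, a procedure that finds the locals, and a backtracking test for each local. None of them is needed above. Correctness holds for every sequence of operations, and the joins stay inside the locals without being told what these are. One count covers both alternatives in (c).

The individual tools are known. Fix is the determinate matching step of Kietz and Lübbe, carried out on tables, and its bookkeeping follows linear–time unit propagation (Dowling and Gallier, 1984). Describing subsumption by compatible matches of single literals goes back at least to Eisinger (1981) and is used by Scheffer et al. (1996). Di Mauro et al. (2003) merge sets of matches in order to avoid backtracking. Independent parts of a clause are exploited by Gottlob and Leitsch (1985) and by Santos Costa et al. (2003). Bounding a table by $k$ covering literals is the idea behind hypertree width (Gottlob et al., 2002), although we need no decomposition theory. Our contribution is the short argument obtained by putting these tools together.

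### 3.2 LIMITS ON BOUNDS THAT ARE LINEAR IN |C|

We now explain why (1) should not be extended to the other two readings. Nothing in section 3.1 depends on this.

Call an algorithm *unification–only* if it treats the constants of $C$ as opaque. It may place them in terms and literals, but it learns about them only from unification attempts.

**Theorem 3** *Let $D = h(Z)\leftarrow p(Z,X),q(Z,X)$, which is determinate $1$–local with respect to every Horn clause. A deterministic unification–only algorithm for $D\vdash_\theta C$ needs $\Omega(|C|^2)$ attempts in the worst case.*

**Proof:**
We use the usual adversary argument for disjointness of sets. Run the algorithm on
$$C = h(c)\leftarrow p(c,a_1),\ldots,p(c,a_m),\ q(c,b_1),\ldots,q(c,b_m),$$
where all constants are distinct. It must answer "no". A unification stops at the first clash of symbols, so each attempt compares at most one pair of distinct constants. If there are fewer than $m^2$ attempts, some pair $a_i,b_j$ is never compared. Now replace $b_j$ by $a_i$. Every comparison has the same outcome as before, so the answer is still "no". But $\{Z/c,\,X/a_i\}$ is now a match of $D$. □

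For this $D$, expression (1) is $O(|C|)$. Algorithm 2 of Kietz and Lübbe is unification–only, and so it does not attain (1). The discrepancy comes from their footnote 5, which estimates the cost of backtracking as $O(|D|^{|D|}\cdot|C|)$. Backtracking chooses among the literals of $C$, so the base of the power should be $|C|$. Their conclusion that the problem is polynomial for fixed $k$ is unaffected.

**Theorem 4** *Suppose that $D\vdash_\theta C$ can be decided for all determinate $k$–local $D$ in time $f(k)\cdot(|D|+|C|)^{O(1)}$, with $f$ computable. Then FPT = W[1]. This holds even for function–free clauses of arity at most three.*

**Proof:**
Given a simple graph $G$ and $k\ge2$, put
$$D = h(Z)\leftarrow \{e(Z,X_i,X_j) : 1\le i<j\le k\},$$
$$C = h(c)\leftarrow \{e(c,u,v) : u \text{ and } v \text{ are adjacent in } G\}.$$
The head of $D$ has one match, and the body is one local with $k$ free variables. As $G$ has no loops, the matches of $D$ correspond to the ordered $k$–cliques of $G$. Deciding whether a graph has a $k$–clique is W[1]–complete with parameter $k$ (Downey and Fellows, 1995). □

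This is the reduction that Papadimitriou and Yannakakis (1999) use for conjunctive queries.

## 4 REDUCING CLAUSES WITH THE SAME TABLES

Learners based on least general generalizations have to remove redundant literals (Plotkin, 1970). Kietz and Lübbe treat this problem in their Theorem 7. Here it suffices to combine theorem 1 with the one–pass deletion method of Gottlob and Fermüller (1993).

**Definition 4** *A* reduction *of $D$ is a minimal subset $R\subseteq D$ with $D\vdash_\theta R$.*

**Corollary 5** *If $D$ is determinate $k$–local with respect to itself, then a reduction of $D$ can be computed with at most $|D|^2$ unification attempts, followed by table operations that take polynomial time for fixed $k$.*

**Proof:**
Start with $R=D$. For each body literal $L$ in turn, delete $L$ from $R$ if $D\vdash_\theta R\setminus\{L\}$. Then $D\vdash_\theta R$ holds throughout. A test that fails would also fail for any smaller $R$, and the head cannot be deleted, so the final $R$ is minimal.

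Definition 3 remains satisfied when literals are removed from $C$, so corollary 2 applies to every test. The initial tables are computed once, against $D$. For each test we keep the rows that map their literal into $R\setminus\{L\}$. □

## 5 CONCLUSION

We have shown that subsumption for determinate $k$–local clauses can be decided by fixing one–row tables and joining the rest. Determinacy ensures that fixing removes every variable shared between locals, and locality then bounds every table by $|C|^k$. This meets the bound of Kietz and Lübbe on unification attempts between literals, and gives polynomial total time for fixed $k$. Their bound does not hold for deterministic unification–only algorithms, nor for running time unless FPT = W[1].
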